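# A SHORT PROOF OF THE EXPRESSIVITY THEOREM FOR ORBIT-EQUIVARIANT GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks (GNNs) give equal outputs to symmetric nodes. Morris et al. (2024) study four architectures that escape this restriction, and their main theorem classifies what each can express. Its proof rests on earlier universality theorems for GNNs with unique IDs and with random noise. In this paper, we prove the whole theorem from the definitions. Two non-isomorphic graphs, each with pairwise distinct node labels, differ in a node or an edge, and max pooling detects the difference. Maxima and minima of such detectors then form the approximating network, by a classical compactness argument that we give in full. The proof does not discretize the noise, encode a graph or a multiset, or invoke an approximation theorem. Three layers suffice.

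## 1 INTRODUCTION

Message-passing GNNs (Gilmer et al., 2017) are equivariant, so they cannot treat two nodes differently when an automorphism maps one to the other. Some tasks require exactly this, such as replacing one of several interchangeable atoms in a molecule. Morris et al. (2024) therefore introduce *orbit-equivariance*, which constrains only the multiset of outputs on each orbit. Their main result, Theorem 2, describes four architectures in these terms. Two append unique IDs or random noise to the input, and two number the nodes of each orbit after a GNN has been applied.

The difficulty lies in the universality of the first two architectures, for which their proof relies on Morris et al. (2022). That paper in turn extends Abboud et al. (2021), who describe graphs by sentences of a counting logic and translate these into GNNs, and Dasoulas et al. (2020), who use separability and the Stone–Weierstrass theorem.

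Other proofs of universality are known. Loukas (2020) simulates distributed algorithms. Puny et al. (2020) transfer the edges into high-dimensional noise and apply the universality of networks on sets. Chen et al. (2023) combine the Weisfeiler–Leman test with Stone–Weierstrass, for graphs that encode integer programs. The most direct route known to us is that of Herzig et al. (2018), who hash the nodes into slots, assemble the adjacency matrix by pooling, and decode it. Gonon et al. (2026) prove universality of that architecture with random noise. They divide the noise into bins, bound the probability of a collision, and use approximation theorems for multilayer perceptrons (MLPs).

Our contribution is a proof with no bins, collision estimate, encoding, or decoding, and no appeal to the universality of MLPs. We tell inputs apart two at a time, by asking whether one particular label or edge is present. We then combine the answers by affine maps, maxima, and minima, which ReLU networks compute exactly. One argument covers IDs and noise, as well as discrete and continuous labels. It also uses the max readout that Morris et al. (2024) prescribe for their model with noise.

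The ingredients have precedents. That separation yields approximation is a familiar principle for GNNs (Chen et al., 2019; Dasoulas et al., 2020; Azizian & Lelarge, 2021). The min–max argument is due to Kakutani (1941) and Stone (1948), and Anil et al. (2019) apply it to neural networks. Max-pooled bump functions appear in PointNet (Qi et al., 2017). Evaluating a function in a random node order is the idea behind relational pooling (Murphy et al., 2019) and probabilistic symmetrization (Kim et al., 2023). Our observation is that tests for single nodes and edges are all that the min–max argument needs. For equivariance in expectation we use the standard argument (Puny et al., 2020). For the ID counterexample and the two orbit-based architectures, we condense the arguments of Morris et al. (2024). Appendix A contains the complete proof.

## 2 BACKGROUND

**Graphs** A graph $G$ has nodes $V(G)=\{1,\dots,k\}$ for some $k\ge1$, a set of directed edges, and a label $G_v\in\mathbb R^d$ at each node. Undirected graphs are those with symmetric edge sets. For a permutation $\sigma$ of $V(G)$, the graph $\sigma\cdot G$ is obtained by renaming each node $v$ as $\sigma(v)$. On tuples, likewise, $(\sigma\cdot y)_{\sigma(v)}=y_v$. The *orbits* of $G$ are the orbits of the group $\{\sigma:\sigma\cdot G=G\}$ on $V(G)$. If $r$ is an orbit of $G$, then $\sigma(r)$ is an orbit of $\sigma\cdot G$.

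A graph is *individualized* if its labels are pairwise distinct. Graphs with given nodes and edges form a copy of $(\mathbb R^d)^k$. Continuity and compactness refer to the disjoint union of these spaces.

**Equivariance** A *node-labelling function* $f$ assigns an output $f(G)_v$ to each node of each graph in its domain. On a domain closed under permutations, $f$ is *equivariant* if $f(\sigma\cdot G)=\sigma\cdot f(G)$ for all $G$ and $\sigma$. It is *orbit-equivariant* if the multiset equality

$$\{\!\{f(\sigma\cdot G)_{\sigma(v)}\mid v\in r\}\!\}=\{\!\{f(G)_v\mid v\in r\}\!\}\tag{1}$$

holds for all $G$, all $\sigma$, and all orbits $r$ of $G$. We write $\texttt{max-orbit}(f)$ for the supremum of the number of different outputs on one orbit. An equivariant function is constant on each orbit, since $\sigma\cdot G=G$ gives $f(G)_{\sigma(v)}=f(\sigma\cdot G)_{\sigma(v)}=f(G)_v$.

**Graph Neural Networks** A GNN starts from the states $\lambda_v=G_v$ and applies finitely many layers of the form

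$$\lambda_v\leftarrow f_{\text{update}}\big(\lambda_v,\ f_{\text{aggr}}\{\!\{\lambda_u\mid u\in N(v)\}\!\},\ f_{\text{read}}\{\!\{\lambda_u\mid u\in V(G)\}\!\}\big),$$

where $N(v)$ is the set of nodes with an edge to $v$. Each layer commutes with renaming the nodes, so GNNs are equivariant.

In a *max-GNN*, aggregation and readout are coordinatewise maxima, with $\max\emptyset=0$, and the updates are ReLU MLPs. Such an MLP can compute any finite expression in affine maps, $\max$, $\min$, and absolute values. Indeed, $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$ and $\max(x,y)=x+\mathrm{ReLU}(y-x)$, while $\min(x,y)=-\max(-x,-y)$ and $|x|=\max(x,-x)$.

## 3 PROBES

We use continuous versions of three questions that a node can ask. Is my label $a$? Is there a node labelled $a$? Is there an edge from a node labelled $a$ to a node labelled $b$?

**Definition 1.** *The **probes** are the following functions of a graph $G$ and a node $v$, where $a,b\in\mathbb R^d$:*

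$$\begin{aligned}
\texttt{self}_a(G,v)&=\max(0,\ 1-\|G_v-a\|_1),\\
\texttt{node}_a(G,v)&=\max_{w\in V(G)}\texttt{self}_a(G,w),\\
\texttt{edge}_{a,b}(G,v)&=\max_{w\in V(G)}\min\Big(\texttt{self}_b(G,w),\ \max_{u\in N(w)}\texttt{self}_a(G,u)\Big).
\end{aligned}$$

Each probe takes values in $[0,1]$ and equals $1$ exactly when the answer to its question is yes.

For example, compare the cycle through $1,\dots,6$ with the two triangles on $\{1,2,3\}$ and $\{4,5,6\}$. If all labels are equal, no probe distinguishes these graphs. If each node $v$ is labelled $v$, then $\texttt{edge}_{3,4}$ is $1$ on the cycle and $0$ on the triangles. Distinct labels always suffice.

**Proposition 1.** *Let $G,H$ be individualized. If every probe agrees at $(G,v)$ and $(H,w)$, then $H=\sigma\cdot G$ and $w=\sigma(v)$ for some permutation $\sigma$.*

It follows that a single probe, scaled and shifted, can match an equivariant function at any two individualized inputs. Maxima and minima turn agreement at two inputs into approximation at all of them.

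**Theorem 1.** *Let $D$ be a compact set of individualized graphs with at most $n$ nodes. Let $h$ be a continuous real-valued node-labelling function on $D$ such that*

$$h(\sigma\cdot G)=\sigma\cdot h(G)\quad\text{whenever } G\in D\text{ and }\sigma\cdot G\in D.\tag{2}$$

*For every $\epsilon>0$, some three-layer max-GNN is within $\epsilon$ of $h$ at every node of every graph in $D$.*

## 4 EXPRESSIVITY OF NON-EQUIVARIANT GNNS

We now recall the four architectures of Morris et al. (2024). Write $G^t$ for the graph $G$ with $t_v$ appended to the label of each node $v$, and let $\Phi$ be a GNN.

(1) **Unique-ID-GNN**: the output is $\Phi(G^t)$, where $t_1,t_2,\dots$ are fixed, pairwise distinct numbers or vectors.

(2) **RNI-GNN**: the output is $\Phi(G^\eta)$, where $\Phi$ has max readouts and $\eta_1,\eta_2,\dots$ are independent samples from one atomless distribution on $\mathbb R$, such as a uniform or Gaussian one. Our constructions can ignore any further noise channels.

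The other two architectures partition the nodes by their stable colors under color refinement (orbit-1-WL). They give the nodes of each class $c$ the positions $\mathrm{pos}(v)=1,\dots,|c|$, and output

$$F(G)_v=\psi\big(\Phi(G)_v,\ \mathrm{pos}(v)\big).\tag{3}$$

(3) **Orbit-Indiv-GNN**: $\psi$ is an MLP.

(4) **$m$-Orbit-Transform-GNN**, for $m\ge2$: the vector $a=\Phi(G)_v$ consists of blocks $a^1,\dots,a^m\in\mathbb R^{o+1}$, where $o\ge1$. If $2\le p\le m$ and the argmax of $a^p$ is not its last entry, then $\psi(a,p)$ consists of the first $o$ entries of $a^p$. Otherwise it consists of the first $o$ entries of $a^1$.

Let $\mathcal W$ be the set of graphs whose stable color classes are their orbits. It is closed under permutations, because both partitions commute with renaming the nodes.

**Targets** Fix a nonempty compact label set $\mathbb L\subset\mathbb R^d$, and let $G_n$ be the set of graphs with at most $n$ nodes and labels in $\mathbb L$. A *target* is a continuous real-valued node-labelling function on $G_n$. Vector outputs can be handled one coordinate at a time.

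When $\mathbb L$ is finite, *every* function is a target. This includes the setting of Abboud et al. (2021), on which the original proof relies. For infinite $\mathbb L$, continuity is needed because uniform limits of continuous networks are continuous. If arbitrary update functions are allowed, both continuity and compactness can be dropped (Appendix B.2).

**Approximation** A class of models *approximates* $f$ if, for every $\epsilon>0$, some model is within $\epsilon$ of $f$ at all nodes of all graphs in $G_n$. It does so *with high probability* if, for all $\epsilon,\delta>0$, some model achieves this with probability at least $1-\delta$ over $(\eta_1,\dots,\eta_n)$.

The non-equivariant function that Morris et al. (2024) approximate by an RNI-GNN lets the noise break the symmetry: it marks the node with the largest noise in a chosen orbit. Some dependence on the noise is unavoidable (Appendix B.1). We therefore define

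$$f_\eta(G)=\pi^{-1}\cdot f(\pi\cdot G),\tag{4}$$

where $\pi(v)$ is the rank of $\eta_v$ among $\eta_1,\dots,\eta_{|V(G)|}$, which are almost surely distinct. Their function is $f_\eta$ for the $f$ that marks the highest-numbered node of the chosen orbit.

**Theorem 2** (Morris et al., 2024, Theorem 2)**.** *The following hold for every $n$ and $\mathbb L$.*

1. *Unique-ID-GNNs approximate every target. Some Unique-ID-GNN is not orbit-equivariant.*
2. *Every RNI-GNN is equivariant in distribution, and hence in expectation whenever the expectation exists. With high probability, RNI-GNNs approximate every equivariant target and, more generally, $f_\eta$ for every target $f$. For $n\ge2$ and finite $\mathbb L$, there is a target $f$ such that $f$ and all $f_\eta$ are orbit-equivariant but not equivariant. Some RNI-GNN violates orbit-equivariance with probability $1$.*
3. *Every Orbit-Indiv-GNN is orbit-equivariant on $\mathcal W$. For each $m\ge1$, some Orbit-Indiv-GNN is not equivariant and has $\texttt{max-orbit}>m$.*
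4. *Every $m$-Orbit-Transform-GNN is orbit-equivariant on $\mathcal W$ and has $\texttt{max-orbit}\le m$ on all graphs. Some such model is not equivariant and has $\texttt{max-orbit}=m$.*

Both universality claims are instances of Theorem 1. With fixed IDs, condition (2) is vacuous. With noise, the input lies in a compact set of individualized graphs except with probability $\delta$.

The proof also shows that $f_\eta$ has the same multiset of outputs as $f$ on each orbit whenever $f$ is orbit-equivariant. RNI-GNNs thus approximate every orbit-equivariant target up to rearrangement within orbits. Theorem 3 of Morris et al. (2022) is an earlier result of this kind.

## 5 CONCLUSION

The universality claims of the expressivity theorem follow from three probes and a compactness argument. The remaining claims follow from the definitions, the common form (3), and two elementary examples.

**Limitations** Like the original theorem, our result gives no bound on the size of the networks, and it does not concern restricted layers such as graph convolutions. Gonon et al. (2026) also treat edge features and prove approximation rates, and we do not simplify those results.

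## A PROOFS

### A.1 PROPOSITION 1

**Proposition.** *Let $G,H$ be individualized. If every probe agrees at $(G,v)$ and $(H,w)$, then $H=\sigma\cdot G$ and $w=\sigma(v)$ for some permutation $\sigma$.*

*Proof.* The $\texttt{node}$ probes show that $G$ and $H$ have the same set of labels. Neither graph repeats a label, so matching equal labels defines a bijection $\sigma:V(G)\to V(H)$. The $\texttt{edge}$ probes show that $H=\sigma\cdot G$, and the $\texttt{self}$ probes show that $w=\sigma(v)$. □

### A.2 THEOREM 1

**Theorem.** *On a compact set $D$ of individualized graphs with at most $n$ nodes, every continuous $h$ satisfying (2) is a uniform limit of three-layer max-GNNs.*

*Proof.* Fix $\epsilon>0$. Regard $h$ and the probes as continuous functions on the compact space $X=\{(G,v)\mid G\in D,\ v\in V(G)\}$.

**Two inputs.** For all $p,q\in X$, some affine function $g_{pq}$ of a single probe agrees with $h$ at both $p$ and $q$. If $h(p)=h(q)$, take a constant. Otherwise, by Proposition 1 and (2), some probe takes different values at $p$ and $q$, and we scale and shift it.

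**All inputs.** Fix $p$. The open set $\{g_{pq}>h-\epsilon\}$ contains $q$, so finitely many such sets, say those with $q\in Q_p$, cover $X$. Then $g_p=\max_{q\in Q_p}g_{pq}$ exceeds $h-\epsilon$ everywhere and equals $h$ at $p$. The open set $\{g_p<h+\epsilon\}$ contains $p$, so finitely many such sets, say those with $p\in P$, cover $X$. Hence

$$\Phi=\min_{p\in P}\ \max_{q\in Q_p}\ g_{pq}$$

satisfies $h-\epsilon<\Phi<h+\epsilon$ on $X$.

**$\Phi$ is a max-GNN.** The probes in $\Phi$ involve finitely many labels $a,b$. Layer 1 computes each $\texttt{self}_a$. Layer 2 keeps these values and uses max aggregation to compute, at each node $w$, the minimum in the definition of each $\texttt{edge}_{a,b}$. In layer 3, the max readout supplies each $\texttt{node}_a$ and $\texttt{edge}_{a,b}$, and the update evaluates the formula for $\Phi$. □

### A.3 THEOREM 2

Lemma 1 is item 1, Lemma 2 is item 2, and Lemma 3 covers items 3 and 4. We use two examples, each with the same label at every node. Let $S$ be the path with undirected edges $\{1,2\}$ and $\{1,3\}$, in which $\{1\}$ is an orbit. Let $O_k$ be the edgeless graph on $k$ nodes, which has one orbit and one color class.

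**Lemma 1.** *Unique-ID-GNNs approximate every target, and some are not orbit-equivariant.*

*Proof.* **Universality.** The set $D=\{G^t\mid G\in G_n\}$ is compact and consists of individualized graphs. In each of them node $v$ carries the ID $t_v$, so only the identity permutation can take a member of $D$ to a member of $D$. Thus $h(G^t)=f(G)$ satisfies (2) for every target $f$, and Theorem 1 applies.

**Failure of orbit-equivariance.** Let each node output its ID. For $G=S$, $r=\{1\}$, and $\sigma=(1\ 2)$, equation (1) would require $t_2=t_1$. □

**Lemma 2.** *RNI-GNNs have the properties listed in item 2.*

*Proof.* **Equivariance in distribution.** Since $\eta$ and $\sigma\cdot\eta$ have the same law, $\Phi((\sigma\cdot G)^\eta)$ has the same law as $\Phi((\sigma\cdot G)^{\sigma\cdot\eta})=\sigma\cdot\Phi(G^\eta)$.

**Universality.** Let $f$ be a target and $\delta>0$. As $j\to\infty$, the compact sets

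$$T_j=\{\eta\in[-j,j]^n : |\eta_u-\eta_v|\ge1/j\text{ for all }u\ne v\}$$

increase to the set of tuples with distinct entries, which has probability $1$. Choose $j$ with $\Pr(\eta\in T_j)\ge1-\delta$. The set $D=\{G^\eta\mid G\in G_n,\ \eta\in T_j\}$ is compact and consists of individualized graphs.

Put $h(G^\eta)=f_\eta(G)$. This function is continuous, because the ranking $\pi$ is locally constant on $D$. It satisfies (2), because the ranking of $\sigma\cdot G^\eta$ is $\pi\sigma^{-1}$ and therefore

$$h(\sigma\cdot G^\eta)=\sigma\pi^{-1}\cdot f(\pi\cdot G)=\sigma\cdot h(G^\eta).$$

Theorem 1 gives a max-GNN that is within $\epsilon$ of $f_\eta$ on all of $G_n$ whenever $\eta\in T_j$. If $f$ is equivariant, then $f_\eta=f$ by (4).

**Symmetry breaking.** Suppose that $f$ is orbit-equivariant. Equation (1) with $\sigma=\pi$ says that $f_\eta$ and $f$ have the same multiset of outputs on every orbit of every graph. Orbit-equivariance depends only on these multisets, so $f_\eta$ is orbit-equivariant too.

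Now let $f(G)_v$ be the rank of $v$ among the nodes of its orbit, which is a target when $\mathbb L$ is finite. Both sides of (1) equal $\{\!\{1,\dots,|r|\}\!\}$, so $f$ and every $f_\eta$ are orbit-equivariant. Each takes two values on the single orbit of $O_2$, so none is equivariant.

**Failure of orbit-equivariance.** Let each node output its noise. For $G=S$, $r=\{1\}$, and $\sigma=(1\ 2)$, equation (1) requires the noise at node $2$ of $\sigma\cdot S$ to equal the noise at node $1$ of $S$. This has probability $0$, whether or not the noise is redrawn between the two evaluations. □

**Lemma 3.** *Orbit-Indiv-GNNs and $m$-Orbit-Transform-GNNs have the properties listed in items 3 and 4.*

*Proof.* **Orbit-equivariance.** Let $F$ have the form (3), let $r$ be an orbit of $G\in\mathcal W$, and let $\sigma$ be a permutation. By equivariance, $\Phi(G)$ takes a single value $a$ on $r$, and $\Phi(\sigma\cdot G)$ takes the same value on $\sigma(r)$. The sets $r$ and $\sigma(r)$ are color classes of size $|r|$ in their respective graphs. Both sides of (1) for $F$ therefore equal $\{\!\{\psi(a,1),\dots,\psi(a,|r|)\}\!\}$.

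**The upper bound.** On an orbit of any graph, $\Phi$ takes a single value $a$. Each output of an $m$-Orbit-Transform-GNN on that orbit is a truncation of one of the $m$ blocks of $a$. Hence $\texttt{max-orbit}\le m$.

**The examples.** The Orbit-Indiv-GNN with $\psi(a,p)=p$ takes $m+1$ values on $O_{m+1}$. The $m$-Orbit-Transform-GNN whose $\Phi$ is constant, with blocks $a^p=(p,0,\dots,0)$, takes $m\ge2$ values on $O_m$. Neither model is constant on orbits, so neither is equivariant. □

This completes the proof of Theorem 2.

## B OTHER READINGS OF THE STATEMENT

This appendix justifies the conventions of Section 4. Appendix A does not depend on it.

### B.1 TARGETS THAT IGNORE THE NOISE

**Proposition 2.** *If RNI-GNNs approximate with high probability a function $f$ that does not depend on $\eta$, then $f$ is equivariant.*

*Proof.* Take an approximating model with $\delta<1/2$. The variables $Z=\Phi(G^\eta)_v$ and $\Phi((\sigma\cdot G)^\eta)_{\sigma(v)}$ have the same law. Hence the events $|Z-f(G)_v|\le\epsilon$ and $|Z-f(\sigma\cdot G)_{\sigma(v)}|\le\epsilon$ each have probability above $1/2$. They intersect, so $|f(G)_v-f(\sigma\cdot G)_{\sigma(v)}|\le2\epsilon$ for every $\epsilon>0$. □

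### B.2 ARBITRARY LABELS AND UPDATES

**Proposition 3.** *Allow any label set $\mathbb L\subseteq\mathbb R^d$ and arbitrary update functions. For every node-labelling function $f$ on $G_n$ and every $\delta>0$, some Unique-ID-GNN computes $f$ exactly, and some RNI-GNN computes $f_\eta$ exactly with probability at least $1-\delta$.*

*Proof.* Let $\pi$ be the identity in the case of IDs and the ranking in the case of noise. Assign distinct integers to the finitely many pairs consisting of an unlabelled graph with at most $n$ nodes and one of its nodes. This assignment is a target on unlabelled graphs. Apply Lemma 1 or Lemma 2 to it with $\epsilon=1/3$, carry the original labels along unchanged, and round the result. With probability at least $1-\delta$, and always in the case of IDs, each node $v$ now knows $\pi(v)$ and the nodes and edges of $\pi\cdot G$.

To share the labels we use slots, as do Herzig et al. (2018). Node $v$ writes the entrywise exponential of $G_v$ into block $\pi(v)$ of an otherwise zero vector in $(\mathbb R^d)^n$. One max readout then reveals all labels of $\pi\cdot G$, and the final update outputs $f(\pi\cdot G)_{\pi(v)}$. □

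Under this reading, the symmetry-breaking example of Lemma 2 also applies to every label set.
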